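# How Far the Square-Root Law Between Local and Central Differential Privacy Extends

Claude

*Autonomous unpublished manuscript*

**Abstract.** McMillan, Smith and Ullman observed a square-root law for simple hypothesis tests and well-behaved one-parameter exponential families: at high privacy, the central sample complexity is, up to constants, the square root of the local one. We study how far this law extends.

One half holds for every statistical task with i.i.d. data. For $\varepsilon\le1$, any $\varepsilon$-locally private protocol on $n$ users, however interactive, can be simulated to constant total variation error under central concentrated privacy from $O(\sqrt n+n\varepsilon^2)$ samples.

The other half fails in general. It does hold in smooth $d$-parameter models, for the local asymptotic minimax risk under squared error in the high privacy limit. There the local sample complexity is between $1$ and $\pi$ times the square of the concentrated one, and both constants are optimal. Under pure central privacy the law loses a worst-case factor of exactly $(2+o(1))\ln d$. Exponential families attain both losses as $d\to\infty$.

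## 1 Introduction

A statistician who promises differential privacy (Dwork et al., 2006) must decide who is trusted with the raw data. In the *central* model a curator sees the sample and randomizes the result. In the *local* model each person randomizes their own messages, and nobody else sees their record. The second arrangement needs more data, and we would like to know how much more.

Consider estimating the bias of a coin to within $\alpha$. Randomized response needs about $1/(\alpha\varepsilon)^2$ people. A curator needs about $1/\alpha^2+1/(\alpha\varepsilon)$. Once $\varepsilon\le\alpha$, the second number is of the order of the square root of the first.

McMillan, Smith and Ullman (2022) showed that this relation holds instance by instance in two settings: every simple hypothesis test, and one-parameter exponential families satisfying regularity conditions. It applies in their *high privacy regime*, where $\varepsilon$ is at most of order one over the square root of the central sample size. They obtained it by computing the central rate and comparing it with the local rate of Duchi and Ruan (2018). Their method is one-dimensional, and it does not distinguish pure from concentrated privacy.

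We ask what remains of this *square-root law* outside those settings. We prove:

- A lower bound on local privacy for all statistical tasks. In the high privacy regime, the local sample complexity is at least a constant times the square of the concentrated one. So a quadratic gap is the smallest possible.
- A converse for smooth models of any dimension, under squared error and in the local asymptotic sense, with optimal constant $\pi$.
- In the same setting, the exact first-order loss $2\ln d$ when the curator must satisfy pure privacy.

*A Lower Bound for Every Task (Section 3).* A curator with $m$ records runs the local protocol on $n\gg m$ virtual users, who draw their records with replacement. Changing one record multiplies the likelihood of a transcript by $n$ factors, each equal to $1+O(\varepsilon/m)$. Under full interaction there is no evident martingale to analyse. However, all mixed moments of the centred factors vanish, and this is enough to make the privacy loss grow like $\sqrt n$.

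*Smooth Models (Section 4).* Write $n_{\rm loc}$, $n_{\rm con}$ and $n_{\rm pure}$ for the leading-order sample sizes that give the same small mean squared error near a fixed parameter, as $\varepsilon\to0$. We show that
$$n_{\rm con}^2\le n_{\rm loc}\le \pi\, n_{\rm con}^2 .$$
The first inequality is an equality for scalar targets. The constant in the second is twice the constant in the little Grothendieck inequality.

*Pure Privacy (Section 5).* In the same limit,
$$n_{\rm loc}\le n_{\rm pure}^2\le(2+o(1))\ln d\cdot n_{\rm loc}.$$
The loss depends on the number of parameters and not on the size of the sample space, which may be infinite. The constant $2$ is optimal. We determine the best constant in the left inequality only to within a factor of two.

### 1.1 Related Work

*Instance Optimality.* Canonne et al. (2019) characterised central private testing. Duchi and Ruan (2018) and Rohde and Steinberger (2020) tied locally private rates to a total variation modulus. Asi et al. (2024) gave general central estimators that are instance optimal up to logarithmic factors. Barnes et al. (2020) and Steinberger (2024) studied Fisher information and efficiency under local privacy. Our risk lower bounds follow the van Trees inequality (Gill and Levit, 1995) and the score attack of Cai et al. (2023).

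*Comparing the Two Models.* The closest multivariate results concern linear queries. Edmonds et al. (2020) express the non-interactive local complexity and the high-accuracy central complexity through factorization norms, which gives a square-root relation up to logarithms. Błasiok et al. (2019) give related bounds at constant error. Joseph et al. (2019, 2020) showed that full interaction does not help in simple testing but can help exponentially elsewhere.

Shuffling (Erlingsson et al., 2019) turns a sequential protocol into a central algorithm with the same sample size and stronger privacy. Our simulation reduces the sample size instead. Its accuracy argument is close in spirit to Blanc (2023), and its use of vanishing mixed moments goes back to Azuma (1967).

*The Cost of Pure Privacy.* For $k$ linear queries on a universe of size $N$, Hardt and Talwar (2010) showed that pure privacy can cost a factor of order $\log(N/k)$ in squared error. Nikolov et al. (2013) showed that this is the worst case up to a factor $\mathrm{polylog}(k)$. Our lower-bound example refines the random queries of Hardt and Talwar. The general extension theorem of Borgs et al. (2018) doubles $\varepsilon$, so our upper bound needs a different construction to reach the right constant.

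## 2 Privacy Models and Local Estimation Risk

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ the Frobenius norm. For a signed measure $\sigma$ of total mass zero, put $\|\sigma\|_{\rm TV}=\frac12|\sigma|(\mathcal X)$. Then $|\int f\,d\sigma|\le\operatorname{osc}(f)\|\sigma\|_{\rm TV}$, where $\operatorname{osc}(f)=\sup f-\inf f$.

### 2.1 Differential Privacy

Two datasets are neighbours if they differ in the value of one record. A central algorithm is *$\varepsilon$-DP* (purely private) if the probability of each event changes by a factor of at most $e^\varepsilon$ between neighbours.

It is *$\varepsilon$-CDP* if its output laws on neighbours have Rényi divergence $D_\alpha\le\alpha\varepsilon^2/2$ for all $\alpha>1$. This is $(\varepsilon^2/2)$-zCDP in the notation of Bun and Steinke (2016). Adding $\mathcal N(0,\Delta^2\varepsilon^{-2}I)$ to a statistic of Euclidean sensitivity $\Delta$ is $\varepsilon$-CDP.

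**Definition 1.** An *$\varepsilon$-local protocol* on $n$ users maps $(x_1,\dots,x_n)$ to a random transcript $t$. The transcript has density $\prod_iq_i(t\mid x_i)$ with respect to a fixed $\sigma$-finite measure $dt$, where
$$0<q_i(t\mid x)\le e^\varepsilon q_i(t\mid x')\qquad\text{for all }i,t,x,x'.$$
The output is a function of $t$, which includes the analyst's coins.

This covers fully interactive protocols, in which a user may speak many times. The factor $q_i$ collects the conditional probabilities of user $i$'s messages, and the inequality says that the whole transcript is private.

For a finite signed measure $\sigma$, write $q_i(t\mid\sigma)=\int q_i(t\mid x)\,d\sigma(x)$. When the records are i.i.d. from $P$, the transcript law $Q_P$ has density $\prod_iq_i(t\mid P)$. By Fubini's theorem,
$$\int\prod_iq_i(t\mid\sigma_i)\,dt=\prod_i\sigma_i(\mathcal X).\tag{1}$$
If $\sigma$ has mass zero and $P$ is any distribution, then
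$$|q_i(t\mid\sigma)|\le(e^\varepsilon-1)\|\sigma\|_{\rm TV}\,q_i(t\mid P).\tag{2}$$

### 2.2 Smooth Models and the High Privacy Limit

A *smooth $d$-parameter model* is a family of densities $p_\theta$ with respect to a $\sigma$-finite measure $\nu$, indexed by $\theta$ near $0\in\mathbb R^d$. We require that $\theta\mapsto p_\theta$ is continuously differentiable into $L^1(\nu)$, with gradient $\dot p_\theta$, and that
$$\|h\|_\theta=\tfrac12\int|\langle h,\dot p_\theta\rangle|\,d\nu$$
is a norm at $\theta=0$. We drop the subscript at $0$ and write $\|\cdot\|_*$ for the dual norm. The target is $A\theta$, for a nonzero $k\times d$ matrix $A$.

We hold the model fixed and take limits along sequences of pairs $(n,\varepsilon)$ with $\varepsilon\to0$:

- In the local model, $L=\varepsilon\sqrt n\to\infty$.
- In the central model, $L=\varepsilon n\to\infty$ and $\varepsilon\sqrt n\to0$.

The *local asymptotic minimax risk* is
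$$R=\sup_{H>0}\ \limsup\ L^2\inf_{\hat\tau}\sup_{|\theta|\le H/L}\mathbb E_\theta|\hat\tau-A\theta|^2 .$$
Taking the infimum over $\varepsilon$-local, $\varepsilon$-CDP or $\varepsilon$-DP estimators defines $R_{\rm loc}$, $R_{\rm con}$ and $R_{\rm pure}$. Our results hold for every choice of the sequences.

As usual, the estimator may depend on the neighbourhood. We always project $\hat\tau$ onto $\{A\theta:|\theta|\le H/L\}$. This never increases the loss, and it keeps $L|\hat\tau-A\theta|$ bounded for fixed $H$.

To leading order, mean squared error $\alpha^2$ costs $R_{\rm loc}/(\alpha\varepsilon)^2$ users, or $\sqrt R/(\alpha\varepsilon)$ central samples. An exact square-root law therefore says that the local and central values of $R$ agree.

## 3 A Lower Bound for Local Privacy That Holds for Every Task

### 3.1 Simulating a Local Protocol

> **Algorithm 1 (Resampling).** *Input:* records $y_1,\dots,y_m$ and a local protocol on $n$ users.
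> 1. Give each user an independent, uniformly random record from $y_1,\dots,y_m$.
> 2. Run the protocol and release its transcript.

**Theorem 1.** *Let $\varepsilon,\mu,\gamma>0$, fix an $\varepsilon$-local protocol on $n$ users, and suppose that*
$$m\ge\max\left\{(e^\varepsilon-1)\Big(\frac{\sqrt n}{\mu}+1\Big),\ \frac{n(e^\varepsilon-1)^2}{16\gamma^2}\right\}.$$
*Then Algorithm 1 is $\mu$-CDP. For every distribution $P$, its output on $m$ i.i.d. records from $P$ is within total variation distance $\gamma$ of $Q_P$.*

*Proof.* On input $y$ the output law is $Q_{P_y}$, where $P_y$ is the empirical distribution.

*Privacy.* For neighbours $y,y'$ put
$$\xi_i=\frac{q_i(t\mid P_{y'}-P_y)}{q_i(t\mid P_y)}.$$
The likelihood ratio is $\prod_i(1+\xi_i)$. By (2), $|\xi_i|\le a:=(e^\varepsilon-1)/m<1$. By (1), under $Q_{P_y}$ we have $\mathbb E\prod_{i\in S}\xi_i=0$ for every nonempty $S$.

Fix $\alpha>1$. On $[-a,a]$, the positive convex function $(1+\xi)^\alpha$ lies below its chord $c_0+c_1\xi$. With $b=\operatorname{artanh}a$,
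$$c_0=\frac{(1+a)^\alpha+(1-a)^\alpha}{2}=\frac{\cosh(\alpha b)}{(\cosh b)^\alpha}.$$
Expanding the product gives
$$\mathbb E\prod_i(1+\xi_i)^\alpha\le\mathbb E\prod_i(c_0+c_1\xi_i)=c_0^n.$$
As a function of $\alpha$, $\ln c_0$ vanishes at $0$ and $1$ and has second derivative at most $b^2$. Hence $\ln c_0\le\alpha(\alpha-1)b^2/2$, and the algorithm is $b\sqrt n$-CDP. Since $\coth x\le1+1/x$, the first condition on $m$ gives $b\sqrt n\le\mu$.

*Accuracy.* Fix $t$ and $i$. The function $x\mapsto q_i(t\mid x)/q_i(t\mid P)$ has mean one under $P$. It takes values in $[\ell,e^\varepsilon\ell]$ for some $0<\ell\le1$, so its variance is at most $\ell^2(e^\varepsilon-1)^2/4$. For $r\ge\ell$, Taylor's theorem gives
$$-\ln r\le-(r-1)+\frac{(r-1)^2}{2\ell^2}.\tag{3}$$
Apply this to $r=q_i(t\mid P_Y)/q_i(t\mid P)$ with $Y\sim P^m$. This ratio is an average of $m$ independent terms, so $\mathbb E_Y[-\ln r]\le(e^\varepsilon-1)^2/(8m)$. Summing over $i$ and integrating over $t\sim Q_P$,
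$$\mathbb E_Y\,\mathrm{KL}(Q_P\,\|\,Q_{P_Y})\le\frac{n(e^\varepsilon-1)^2}{8m}\le2\gamma^2 .$$
Convexity and Pinsker's inequality finish the proof. ∎

A *task* consists of a family of distributions and a set of acceptable outputs for each. Estimation with a prescribed instance-specific error rate is one example.

**Corollary 3.1.** *Let $\varepsilon\le1$, and suppose that an $\varepsilon$-local protocol on $n$ users solves a task with probability $0.8$. Then the task can be solved with probability $0.75$:*

1. *by an $\varepsilon$-CDP algorithm with $O(\sqrt n+n\varepsilon^2)$ samples;*
2. *by an $\varepsilon$-DP algorithm with $O(\sqrt{n\ln K}+n\varepsilon^2)$ samples, if there are $K\ge2$ possible outputs.*

*The constants are universal. In particular, if the $\varepsilon$-CDP sample complexity is $m$ and $\varepsilon\le1/\sqrt m$, then $n=\Omega(m^2)$.*

*Proof.* Part 1 is Theorem 1 with $\mu=\varepsilon$ and $\gamma=1/20$. It gives $n=\Omega(\min\{m^2,m/\varepsilon^2\})$, which implies the last sentence.

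For part 2 we use the standard device of mixing in a uniform output. Take
$$\gamma=1/40,\qquad s=\sqrt{2\ln(K/\gamma)},\qquad \mu=\varepsilon/(2s).$$
Put $\alpha=1+s/\mu$ and $\varepsilon'=\mu^2/2+s\mu$, so that $\mu\le\varepsilon'\le\varepsilon$. Let $p,p'$ be the probabilities of one output of the $\mu$-CDP simulator on two neighbours. Since $u-1\le u^\alpha/\alpha$ for $u\ge0$,
$$p-e^{\varepsilon'}p'\le\frac{p^\alpha(p')^{1-\alpha}e^{-(\alpha-1)\varepsilon'}}{\alpha}\le\frac{e^{-s^2/2}}{\alpha}\le\frac{\mu\gamma}{K}.$$
Thus $p+\gamma/K\le e^{\varepsilon'}(p'+\gamma/K)$. Returning each output with probability $(p+\gamma/K)/(1+\gamma)$ is therefore $\varepsilon$-DP, and it changes the law by at most $\gamma$. ∎

Taking $K=2$ gives the quadratic lower bound, relative to pure central privacy, for every composite testing problem.

### 3.2 Examples

Let $\varepsilon\le1$. The first two examples show that Corollary 3.1 is tight. The third shows that it has no general converse.

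**Example 1 (The term $n\varepsilon^2$).** Randomized response distinguishes $\mathrm{Ber}(\frac12\pm\alpha)$ with $n=O(1/(\alpha\varepsilon)^2)$ users. Even without privacy, $\Omega(1/\alpha^2)=\Omega(n\varepsilon^2)$ samples are needed.

**Example 2 (The term $\sqrt{n\ln K}$).** The task is to identify $j\in[K]$ from samples of $(1-\alpha)\delta_0+\alpha\delta_j$. Each user publishes a uniformly random sign function $f$, together with a sign $S$ of mean $\tanh(\varepsilon/2)f(x)$. Then $Sf(j')$ has mean $\alpha\tanh(\varepsilon/2)$ if $j'=j$, and mean zero for the other $j'\in[K]$. By Hoeffding's inequality, $n=O(\ln K/(\alpha\varepsilon)^2)$ users suffice.

For an $\varepsilon$-DP algorithm on $m$ samples, the probability of output $j$ is at most $(1+\alpha(e^\varepsilon-1))^m$ times its probability on the all-zero dataset. Summing over $j$ gives $m\ge\ln(3K/4)/(2\alpha\varepsilon)=\Omega(\sqrt{n\ln K})$.

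**Example 3 (Parities, after Kasiviswanathan et al., 2008).** Test the uniform distribution $P_0$ on $\{\pm1\}^b$ against the alternatives $P_S=(1+\chi_S)P_0$, where $\chi_S$ is a nonconstant parity. Adding Laplace noise to $\max_S\sum_i\chi_S(x_i)$ solves this with $O(b+1/\varepsilon)$ samples.

For a local protocol, apply (3) to $r=q_i(t\mid P_S)/q_i(t\mid P_0)$. The linear term has mean zero by (1), and $r-1$ is a Fourier coefficient of $q_i(t\mid\cdot)/q_i(t\mid P_0)$. Parseval's identity gives
$$\sum_S\mathrm{KL}(Q_{P_0}\|Q_{P_S})\le n(e^\varepsilon-1)^2/8.$$
Each term must be at least $1/2$, so $n=\Omega(2^b/\varepsilon^2)$.

## 4 Smooth Models: Characterising the Risk and the Constant $\pi$

**Theorem 2.** *For every smooth model and every target $A$,*
$$R_{\rm con}\le R_{\rm loc}\le\pi R_{\rm con}.$$
*If $k=1$, then $R_{\rm con}=R_{\rm loc}$. There are $d$-parameter exponential families, with $A=I$, for which $R_{\rm loc}/R_{\rm con}\to\pi$ as $d\to\infty$.*

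### 4.1 Characterising the Risk

For $f:\mathcal X\to[0,1]$, put $z_f=\int f\dot p\,d\nu$. These vectors form a compact convex set. Since $\int\dot p\,d\nu=0$, its support function is $\|\cdot\|$, so it is the dual unit ball.

For a bounded map $\psi$ into a finite-dimensional Euclidean space, put $B_\psi=\int\psi\dot p^\top d\nu$. Translating $\psi$ does not change $B_\psi$. Define
$$\mathcal J_{\rm loc}=\operatorname{conv}\{zz^\top:\|z\|_*\le1\},\qquad\mathcal J_{\rm con}=\{B_\psi^\top B_\psi:\operatorname{diam}\psi(\mathcal X)\le1\}.$$
Both sets are bounded. The second is convex, because two maps can be combined as $(\sqrt w\,\psi_1,\sqrt{1-w}\,\psi_2)$. It contains the first, which contains an invertible matrix $J_0$.

For either set $\mathcal J$ and a $d\times k$ matrix $M$, let $\sigma(M)^2=\sup_{J\in\mathcal J}\operatorname{tr}(M^\top JM)$. In particular, $\sigma_{\rm loc}(M)=\max_{|v|\le1}\|Mv\|$. We claim that
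$$\Phi(\mathcal J):=\inf_{J\in\mathcal J\text{ invertible}}\operatorname{tr}(AJ^{-1}A^\top)=\sup_{M\ne0}\frac{\operatorname{tr}(AM)^2}{\sigma(M)^2}.\tag{4}$$
Indeed, $\operatorname{tr}(AJ^{-1}A^\top)=\sup_M[2\operatorname{tr}(AM)-\operatorname{tr}(M^\top JM)]$, and the minimax theorem applies on the closure of $\mathcal J$. Passing to the closure does not change the infimum: if $J_l\to J$ and $\eta>0$, then eventually $(J_l+\eta J_0)/(1+\eta)\succeq J/(1+\eta)$.

**Proposition 4.1.** *In every smooth model, $R_{\rm loc}=\Phi(\mathcal J_{\rm loc})$, $R_{\rm con}=\Phi(\mathcal J_{\rm con})$ and $R_{\rm pure}\ge\Phi(\mathcal J_{\rm loc})$.*

*Proof of the upper bounds.* For CDP, let $\psi$ have diameter at most one, with $J=B_\psi^\top B_\psi$ invertible. Release
$$Y=\frac1n\sum_i\psi(x_i)-\mathbb E_0\psi+\mathcal N(0,L^{-2}I),$$
and output $AJ^{-1}B_\psi^\top Y$. For $|\theta|\le H/L$, the bias is $o(1/L)$ and the sampling variance is $O(1/n)=o(L^{-2})$. The rescaled risk tends to $\operatorname{tr}(AJ^{-1}A^\top)$.

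For the local model, let $J=\sum_jw_jz_{f_j}z_{f_j}^\top$ be invertible. Each user draws $j\sim w$ and reports it, together with a sign $S$ of mean $\tanh(\varepsilon/2)(2f_j(x)-1)$. This is $\varepsilon$-local. Given $j$, the variable
$$Y=\frac{S}{2\tanh(\varepsilon/2)}+\frac12-\mathbb E_0f_j$$
has mean $\langle z_{f_j},\theta\rangle+o(1/L)$ and second moment $(1+o(1))\varepsilon^{-2}$. The average of $AJ^{-1}z_{f_j}Y$ over the users has rescaled risk tending to $\operatorname{tr}(AJ^{-1}A^\top)$. ∎

The lower bounds rest on the next lemma, which we use again in Section 5. The lemma and the lower bounds are proved in Appendix A. By rescaling a fixed bump function, choose a smooth prior density $\beta$ supported on $\{|\theta|\le H/L\}$ with $\int|\nabla\beta|\le C_dL/H$.

**Lemma 4.2.** *Let $\hat\tau$ be bounded, let $Z=\hat\tau-A\theta$, and let $\Psi:\mathbb R^k\to\mathbb R^d$ be continuously differentiable. Put*
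$$D_\theta=\sum_{i=1}^n\int\big\langle\mathbb E_\theta[\Psi(Z)\mid X_i=x],\,\dot p_\theta(x)\big\rangle\,d\nu(x).$$
*Then*
$$\int\mathbb E_\theta[\operatorname{div}(A\Psi)(Z)]\,\beta\,d\theta=\int D_\theta\,\beta\,d\theta+\int\langle\mathbb E_\theta\Psi(Z),\nabla\beta\rangle\,d\theta.\tag{5}$$
*If $\hat\tau$ is $\varepsilon$-DP, then $D_\theta\le n(e^\varepsilon-1)\,\mathbb E_\theta\|\Psi(Z)\|_\theta$.*

### 4.2 Proof of Theorem 2

The first inequality follows from $\mathcal J_{\rm loc}\subseteq\mathcal J_{\rm con}$.

If $k=1$, then $M$ is a vector $h$. For a unit vector $v$, the function $\langle v,\psi\rangle$ has oscillation at most one, so $|B_\psi h|\le\|h\|$. Hence $\sigma_{\rm con}(h)=\sigma_{\rm loc}(h)=\|h\|$, and by (4) both risks equal $\|A^\top\|_*^2$.

*The factor $\pi$.* We use the Gaussian rounding behind the little Grothendieck inequality (Rietz, 1974). Let $\psi$ have diameter at most one. By Jung's theorem, its range lies in a ball of radius $1/\sqrt2$. Centre this ball at zero, and append a coordinate so that $|\psi(x)|=1/\sqrt2$ everywhere. This can only increase $B_\psi^\top B_\psi$.

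For a standard Gaussian vector $g$, let $f_g=\mathbf 1\{\langle g,\psi\rangle>0\}$. Then $\mathbb E[g\,f_g(x)]=\psi(x)/\sqrt\pi$. By Bessel's inequality,
$$\mathbb E\langle z_{f_g},h\rangle^2\ge\big|\mathbb E[g\langle z_{f_g},h\rangle]\big|^2=|B_\psi h|^2/\pi .$$
So the matrix $\mathbb E[z_{f_g}z_{f_g}^\top]\in\mathcal J_{\rm loc}$ dominates $B_\psi^\top B_\psi/\pi$. This proves $R_{\rm loc}\le\pi R_{\rm con}$.

*Sharpness.* Random vectors make the rounding tight, as in Alon and Naor (2006). We take few enough of them that Jung's theorem is tight as well. Draw $d^2$ independent standard Gaussian points $x_i\in\mathbb R^d$, with empirical mean $\bar x$ and empirical covariance $\Sigma$. With probability tending to one,
$$\max_{i,j}|x_i-x_j|^2\le(2+o(1))d,\qquad\|\Sigma-I\|_{\rm op}=o(1),$$
$$\sup_{|v|=1}\frac1{d^2}\sum_i|\langle v,x_i-\bar x\rangle|\le\sqrt{2/\pi}+o(1).$$
The first claim is a chi-square tail bound and a union bound. The second is the standard estimate for a Gaussian sample covariance. For the third, symmetrization and contraction bound the expected uniform deviation of $d^{-2}\sum_i|\langle v,x_i\rangle|$ by $O(d^{-1/2})$, and $\mathbb E|\bar x|^2=1/d$.

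Fix such points. Let $p_\theta(x)\propto e^{\langle\theta,x\rangle}$ with respect to their uniform measure, so that $\dot p(x)=x-\bar x$. The third claim says $\sigma_{\rm loc}(I)^2\le(1+o(1))/(2\pi)$, and (4) gives $R_{\rm loc}\ge(2\pi-o(1))d^2$.

Let $\Delta$ be the diameter of the points and take $\psi(x)=x/\Delta$. Then $B_\psi=\Sigma/\Delta$, so
$$R_{\rm con}\le\Delta^2\operatorname{tr}(\Sigma^{-2})\le(2+o(1))d^2.\qquad∎$$

Theorem 2 also shows that the leading constant in Theorem 1 is optimal. When $n\varepsilon^2\to\infty$ and $n\varepsilon^4\to0$, Theorem 1 gives an $\varepsilon$-CDP simulation with vanishing error from $(1+o(1))\sqrt n$ samples. If $a\sqrt n$ samples always sufficed, we would have $R_{\rm con}\le a^2R_{\rm loc}$, because the rescaled loss is bounded for fixed $H$. The case $k=1$ forces $a\ge1$.

## 5 Pure Privacy: A Loss of $2\ln d$

**Theorem 3.** *For every smooth $d$-parameter model and every target $A$, we have $R_{\rm loc}\le R_{\rm pure}$. As $d\to\infty$,*
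$$\sup\frac{R_{\rm pure}}{R_{\rm loc}}=(2+o(1))\ln d,$$
*where the supremum is over smooth $d$-parameter models and targets. The multinomial family attains this value to first order.*

The first claim is part of Proposition 4.1. Its constant cannot be improved by more than a factor of two. Indeed, for $k=1$ choose $f$ with $z_f=A^\top/\|A^\top\|_*$. Adding Laplace noise to the sample mean of $f$ gives $R_{\rm pure}\le2R_{\rm loc}$.

### 5.1 The Upper Bound

We imitate the Gaussian error of the best local estimator with a purely private mechanism. The first tool says that capping the slope of a Gaussian log-density, just above its typical size, adds almost no mass. It is proved in Appendix B.1. Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$.

**Lemma 5.1.** *Let $s\ge1$ and $\lambda=s+1+2\sqrt s$. Let $N$ be a norm on $\mathbb R^d$ with $N\le|\cdot|$ and $\int N\varphi\le s+1$. Define*
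$$u(t)=(2\pi)^{-d/2}\exp\Big(-\max_{N(g)\le\lambda}\big[\langle g,t\rangle-|g|^2/2\big]\Big).$$
*Then $u\ge\varphi$. As $s\to\infty$, $\int(u-\varphi)(1+\langle v,t\rangle^2)\,dt\to0$, uniformly in $d$, $N$ and unit vectors $v$.*

In Steps 1–4, $d$ is large, $C$ denotes absolute constants, and $o(1)$ terms depend only on $d$.

**Step 1: A finite sample space.** Fix an invertible $J=\sum_jw_jz_{f_j}z_{f_j}^\top$ in $\mathcal J_{\rm loc}$. Rounding the $f_j$ to finitely many values changes $J$ arbitrarily little, so assume that they are simple functions. Replace each record $x$ by $(f_j(x))_j$. This gives a smooth model on a finite set with the same $J$. All norms below refer to this model, with counting measure.

Reparametrise linearly so that $J=I$. It now suffices to prove
$$R_{\rm pure}\le(2+o(1))\ln d\,\|A\|_F^2.$$
Let $\psi_0=(\sqrt{w_j}(f_j-\frac12))_j$ and $\psi=B_{\psi_0}^\top\psi_0$. Since $B_{\psi_0}^\top B_{\psi_0}=I$, we have $|\psi|\le\frac12$ and $B_\psi=I$.

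Let $E$ be the space of signed measures of mass zero on the finite set, with the total variation norm. The map $Th=\langle h,\dot p(\cdot)\rangle$ embeds $(\mathbb R^d,\|\cdot\|)$ isometrically in $E$. For $g\in\mathbb R^d$, put $G_g=\langle g,\psi(\cdot)\rangle$. Pairing functions with measures, we have $\langle G_g,Th\rangle=\langle g,h\rangle$.

**Step 2: Clamping.** Let $e(x)=\|\dot p(x)\|_*$. By Auerbach's lemma, there is a basis $b_1,\dots,b_d$ with $\|b_j\|=1$ in which every vector of the unit ball has coordinates in $[-1,1]$. Thus $e(x)\le\sum_j|\langle b_j,\dot p(x)\rangle|$, and
$$\sum_xe(x)\le2d .$$
This bound is what removes the dependence on the size of the sample space.

Put $\kappa=\ln d$ and $s=\sqrt{2\ln(\kappa d)}$, and take $\lambda$ from Lemma 5.1. For large $d$ we have $\lambda\le\kappa$. Define
$$N(g)=\min_{a\ge0}\Big[a+\kappa\sum_xe(x)\big(|G_g(x)|-a/2\big)_+\Big].$$
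This function is convex, even and homogeneous. It satisfies $\|g\|_*\le N(g)\le|g|$, so it is a norm. For standard Gaussian $g$, each $G_g(x)$ has variance at most $1/4$. Taking $a=s$ gives
$$\mathbb EN(g)\le s+\kappa d\,e^{-s^2/2}=s+1.$$

For $g\in\mathbb R^d$, let $C_g$ be $G_g$ clamped to $[-\lambda/2,\lambda/2]$. If $N(g)\le\lambda$, then
$$\sum_xe(x)|G_g(x)-C_g(x)|\le\lambda/\kappa\le1.$$
So the functional $h\mapsto\langle G_g-C_g,Th\rangle$ lies in the dual unit ball. By Section 4.1 it equals $\langle W_g,Th\rangle$ for some function $W_g$ with values in $[-\frac12,\frac12]$. We may choose $W_{-g}=-W_g$. Then
$$\operatorname{osc}(C_g+W_g)\le\lambda+1,\qquad\langle C_g+W_g,Th\rangle=\langle g,h\rangle .$$

For $V\in E$, define
$$F(V)=\sup_{N(g)\le\lambda}\big[\langle C_g+W_g,V\rangle-|g|^2/2\big].$$
This function is convex, even and $(\lambda+1)$-Lipschitz. Moreover, $(2\pi)^{-d/2}e^{-F(Tt)}$ is the function $u(t)$ of Lemma 5.1.

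**Step 3: The normalising constant.** The usual analysis of the exponential mechanism would now double the Lipschitz constant. To avoid this, we show that the normaliser varies slowly near the model. Let
$$\mathcal Z(V)=(2\pi)^{-d/2}\int e^{-F(V-Tt)}dt,\qquad r(V)=\min_h\|V-Th\|_{\rm TV}.$$
The function $\mathcal Z$ is even, and it is log-concave by Prékopa's theorem. Hence $\mathcal Z\le\mathcal Z(0)=1+o(1)\le2$. It is also invariant under shifts by $Th$.

To bound it from below, we may therefore assume $\|V\|_{\rm TV}=r(V)=r$. The function $\xi(g)=\langle C_g,V\rangle$ is odd and $r$-Lipschitz in the Euclidean norm, and $|\langle W_g,V\rangle|\le r$. Therefore
$$F(V+Tt)\le\sup_g\big[\langle g,t\rangle-\tfrac12|g|^2+\xi(t)+r|g-t|\big]+r=\tfrac12|t|^2+\xi(t)+\tfrac12r^2+r .$$
Since $\int\xi\varphi=0$, Jensen's inequality gives $\mathcal Z(V)\ge e^{-r^2/2-r}$.

The convex function $-\ln\mathcal Z$ thus has oscillation at most $C(1+r(V)^2)$ on the unit ball around $V$. The same quantity bounds its slope at $V$. Since $e^{-r}(1+r^2)$ is bounded, the function $e^{-r(V)}\mathcal Z(V)$ is $C$-Lipschitz on all of $E$.

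**Step 4: The mechanism.** Let $K'_V$ be the probability density proportional to $e^{-F((V-Tt)/2)}$. Its logarithm is $(\lambda+1)$-Lipschitz in $V$. With $c=s^{-1/2}$, define the probability density
$$K_V(t)=\frac{e^{-r(V)}(2\pi)^{-d/2}e^{-F(V-Tt)}+cK'_V(t)}{e^{-r(V)}\mathcal Z(V)+c}.$$
The logarithm of the numerator is $(\lambda+2)$-Lipschitz in $V$. By Step 3, the logarithm of the denominator is $C/c$-Lipschitz. So $\ln K_V(t)$ is $\Lambda$-Lipschitz in $V$, where
$$\Lambda=\lambda+2+C\sqrt s=(1+o(1))\sqrt{2\ln d}.$$

At $V=Th$, the first term of the numerator is $u(t-h)$, and $K'_V$ is the law of $h+2Y$ with $Y\sim u/\mathcal Z(0)$. Applying Lemma 5.1 to the direction of each row of $A$ gives
$$\int|A(t-h)|^2K_{Th}(t)\,dt\le(1+4c)(1+o(1))\|A\|_F^2=(1+o(1))\|A\|_F^2.\tag{6}$$

> **Algorithm 2 (Pure estimator).** *Input:* a sample of size $n$ with empirical distribution $P_X$.
> 1. Set $V=(n\varepsilon/\Lambda)(P_X-P_0)$.
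> 2. Draw $t\sim K_V$ and return $\Lambda At/(n\varepsilon)$.

Changing one record moves $V$ by at most $\varepsilon/\Lambda$, so Algorithm 2 is $\varepsilon$-DP.

Now fix $d$ and $H$, and take the central limit of Section 2.2. With $h=L\theta/\Lambda$, we have $\mathbb E_\theta\|V-Th\|_{\rm TV}\to0$ uniformly over $|\theta|\le H/L$. Indeed, the bias vanishes by differentiability, and the sampling error is $O(\varepsilon\sqrt n)$.

Hence the law of $t$ approaches $K_{Th}$ in total variation. After projection the rescaled loss is bounded, so (6) gives $R_{\rm pure}\le(1+o(1))\Lambda^2\|A\|_F^2$. This is the required bound. ∎

### 5.2 A Matching Example

The following lemma uses the method of Dyer, Füredi and McDiarmid (1992). It is proved in Appendix B.2.

**Lemma 5.2.** *For all large $s$ and $k=\lceil s^5\rceil$, there are at most $e^{s^2/2+7s}$ points of $\{\pm1\}^k$ whose convex hull contains*
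$$\mathcal V=\{v:|v|\le s,\ \|v\|_\infty\le1/s\}.$$

Take $s=\sqrt{2\ln d}-7$, so that there are at most $d$ points. List them, with repetitions, as $a_0,\dots,a_d$. Let the model consist of the distributions on $\{0,\dots,d\}$, parametrised by their difference from the uniform distribution. The target is $Ah=\sum_xh_xa_x$. Here $\|h\|_\theta=\frac12\sum_x|h_x|$ for every $\theta$.

Each coordinate of $Ah$ is at most $2\|h\|$ in absolute value. Hence $|\operatorname{tr}(AM)|\le2k\,\sigma_{\rm loc}(M)$, and (4) gives $R_{\rm loc}\le4k^2$.

For the pure lower bound, fix $\rho>0$, put $w(z)=\sqrt{|z|^2+\rho^2}$, and define
$$v_j(z)=s^{-1}\tanh\big(s^2z_j/w(z)\big),\qquad j=1,\dots,k.$$
The vector $v(z)$ lies in the interior of $\mathcal V$. Its divergence satisfies
$$\operatorname{div}v=\frac sw\sum_j\Big(1-\tanh^2\frac{s^2z_j}{w}\Big)\Big(1-\frac{z_j^2}{w^2}\Big)\ge\frac sw\,(k-s^4-1).$$

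For $v$ in the interior of the convex hull, let $P(v)$ be the probability vector of the form $P_x\propto e^{\langle\eta,a_x\rangle}$ with $\sum_xP_xa_x=v$. It exists and depends smoothly on $v$, by the mean parametrisation of a finite exponential family. Put
$$\Psi(z)=P(v(z))-P(-v(z)).$$
Then $\|\Psi\|\le1$ and $A\Psi=2v$.

For any $\varepsilon$-DP estimator, Lemma 4.2 gives
$$2s(k-s^4-1)\,\mathbb E[1/w(Z)]\le n(e^\varepsilon-1)+C_d'L/H,$$
where the expectation includes $\theta\sim\beta$. By Jensen's inequality, $\mathbb E[1/w(Z)]\ge(\mathbb E|Z|^2+\rho^2)^{-1/2}$. Let $\rho\to0$, take the central limit, and let $H\to\infty$. We obtain $R_{\rm pure}\ge4s^2(k-s^4-1)^2$. Therefore
$$R_{\rm pure}/R_{\rm loc}\ge(1-o(1))s^2=(2-o(1))\ln d,$$
which completes the proof of Theorem 3. ∎

## A Proofs for Section 4

### A.1 Proof of Lemma 4.2

The product density $p_\theta^{\otimes n}$ is continuously differentiable in $L^1$, and $\hat\tau$ is bounded. So $\theta\mapsto\mathbb E_\theta\Psi(\hat\tau-A\theta)$ is continuously differentiable. By the product rule, its divergence is $D_\theta-\mathbb E_\theta[\operatorname{div}(A\Psi)(Z)]$. Integration by parts against $\beta$ gives (5).

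Now let $\hat\tau$ be $\varepsilon$-DP. Let $Q$ be its law under $\theta$, and let $Q^{i,x}$ be its law when record $i$ is fixed to $x$. Define the vector measure
$$\dot Q=\sum_i\int Q^{i,x}\,\dot p_\theta(x)\,d\nu(x).$$
For any event $S$, the function $x\mapsto Q^{i,x}(S)$ has oscillation at most $(e^\varepsilon-1)Q(S)$. Thus
$$|\langle h,\dot Q(S)\rangle|\le n(e^\varepsilon-1)\|h\|_\theta\,Q(S).$$
It follows that $U=d\dot Q/dQ$ exists, and that almost surely $|\langle h,U\rangle|\le n(e^\varepsilon-1)\|h\|_\theta$ for all $h$. Finally, $D_\theta=\mathbb E_\theta\langle\Psi(Z),U\rangle$. ∎

### A.2 Proof of the Lower Bounds in Proposition 4.1

Fix $M$ and $H$, and take $\Psi(z)=Mz$. We show that, uniformly over projected estimators and $|\theta|\le H/L$,
$$D_\theta\le(\sigma(M)+o(1))\big(L^2\,\mathbb E_\theta|Z|^2+o(1)\big)^{1/2}.\tag{7}$$
Here $\sigma=\sigma_{\rm con}$ for CDP, and $\sigma=\sigma_{\rm loc}$ in the other two cases. Note that $\|\cdot\|_\theta\le(1+o(1))\|\cdot\|$.

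*Pure privacy.* The bound follows from Lemma 4.2 and $\|MZ\|\le\sigma_{\rm loc}(M)|Z|$.

*Local privacy.* Here $D_\theta=\mathbb E_\theta\langle MZ,\sum_iU_i\rangle$, where
$$U_i=\frac{\int q_i(t\mid x)\dot p_\theta(x)\,d\nu(x)}{q_i(t\mid P_\theta)}.$$
By (1), $\mathbb E_\theta[U_iU_j^\top]=0$ for $i\ne j$. By (2), $|M^\top U_i|\le(1+o(1))\,\varepsilon\,\sigma_{\rm loc}(M)$. The Cauchy–Schwarz inequality gives (7).

*Concentrated privacy.* By joint convexity and Pinsker's inequality,
$$\chi^2(Q^{i,x}\|Q^{i,x'})\le e^{\varepsilon^2}-1=:\bar\varepsilon^2,\qquad\mathrm{TV}(Q^{i,x'},Q)\le\varepsilon/2.$$
Since $L|Z|$ is bounded, the second bound shows that
$$\mathbb E_\theta[ZZ^\top\mid X_i=x']\preceq S:=\mathbb E_\theta[ZZ^\top]+\eta I$$
for some positive $\eta=o(L^{-2})$.

Put $\phi_i(x)=\mathbb E_\theta[Z\mid X_i=x]$. The chi-square bound gives $\langle v,\phi_i(x)-\phi_i(x')\rangle^2\le\bar\varepsilon^2v^\top Sv$ for all $v$. Hence $\psi_i=S^{-1/2}\phi_i/\bar\varepsilon$ has diameter at most one. The matrix $B_i=\int\psi_i\dot p_\theta^\top d\nu$ equals $B_{\psi_i}+o(1)$, so
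$$D_\theta=\bar\varepsilon\sum_i\operatorname{tr}(S^{1/2}B_iM)\le n\bar\varepsilon\sqrt{\operatorname{tr}S}\,\big(\sigma_{\rm con}(M)+o(1)\big).$$
This is (7).

To conclude, assume $R<\infty$ and apply (5) and (7) to nearly minimax estimators. The left side of (5) is $\operatorname{tr}(AM)$. In the limit,
$$\operatorname{tr}(AM)\le\big(\sigma(M)+C_{d,M}/H\big)\sqrt R .$$
Let $H\to\infty$ and use (4). ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 5.1

The maximum defining $u$ is at most $|t|^2/2$, so $u\ge\varphi$.

Let $N_*$ be the norm dual to $N$, so that $|\cdot|\le N_*$. The maximum is attained at the Euclidean projection $g$ of $t$ onto $\{N\le\lambda\}$. The vector $h=t-g$ satisfies $\langle g,h\rangle=\lambda N_*(h)$, and hence
$$u(t)=\varphi(t-h)\,e^{-\lambda N_*(h)} .$$
Since $1+y^2\le e^y+e^{-y}$, it suffices to bound $\int(u-\varphi)e^{\langle v,t\rangle}dt$ for unit vectors $v$. We split the integral in two.

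*Where $N_*(h)\le1$.* Here $u(t)\le\varphi(t)\exp((N(t)-\lambda)_+)$. The norm $N$ is $1$-Lipschitz, so Gaussian concentration gives
$$\Pr(N\ge\lambda+y)\le e^{-2s-y^2/2}\qquad\text{for }y\ge0.$$
By the Cauchy–Schwarz inequality, this region contributes $O(e^{-s})$.

*Where $N_*(h)>1$.* Put $\varphi_r(t)=\max_{N_*(h')\le r}\varphi(t-h')$. In this region,
$$u(t)\le\int_1^\infty\lambda e^{-\lambda r}\varphi_r(t)\,dr.$$
We use an inequality of Tsirelson and Vitale (see Vitale, 1996). For compact $\mathcal T\subset\mathbb R^d$ and standard Gaussian $Y$,
$$\mathbb E\exp\max_{h'\in\mathcal T}\big[\langle Y,h'\rangle-|h'|^2/2\big]\le\exp\Big(\mathbb E\max_{h'\in\mathcal T}\langle Y,h'\rangle\Big) .$$
It gives $\int\varphi_r\le e^{r(s+1)}$. Also,
$$e^{\langle v,t\rangle}\varphi(t-h')=e^{\langle v,h'\rangle+1/2}\varphi(t-v-h'),$$
so $\int\varphi_r(t)e^{\langle v,t\rangle}dt\le e^{1/2+r(s+2)}$. This region therefore contributes at most
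$$e^{1/2}\lambda\int_1^\infty e^{-(2\sqrt s-1)r}dr,$$
which tends to zero. ∎

### B.2 Proof of Lemma 5.2

Assume $s\ge2$. Fix $v\in\mathcal V$ and a vector $y\ne0$. Let $a$ have independent $\pm1$ coordinates with mean $v$, and put $Y=\langle y,a-v\rangle$.

Each $a_j-v_j$ has variance at least $3/4$ and absolute value at most $3/2$. It follows that $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,
$$\Pr(Y\ge0)\ge\frac{(\mathbb E|Y|)^2}{4\,\mathbb EY^2}\ge\frac1{12}.$$

The log-likelihood ratio of the law of $a$ to the uniform law satisfies
$$\sum_j\ln(1+v_ja_j)\le\langle v,a\rangle-\frac{|v|^2}{2}+\frac13\sum_j|v_j|^3.$$
The variable $\langle v,a\rangle$ has mean $|v|^2$ and variance at most $s^2$, and $\sum_j|v_j|^3\le s$. By Chebyshev's inequality, the log-likelihood ratio is at most $s^2/2+6s$ with probability at least $24/25$.

Therefore the halfspace $\{a:\langle y,a-v\rangle\ge0\}$ has uniform measure at least
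$$p:=e^{-s^2/2-6s}/24.$$
By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), some set of $O((k/p)\ln(k/p))$ points of the cube meets every halfspace of uniform measure at least $p$. For large $s$, this number is at most $e^{s^2/2+7s}$. No $v\in\mathcal V$ can be strictly separated from these points, so their convex hull contains $\mathcal V$. ∎
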